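\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\TN}[1]{\|#1\|_2}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Sparse Least-squares Regression\\ with a Randomly Weighted Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Lasso can find a sparse solution of $\min_x\TN{Ax-b}$ whose residual is close to that of the rank-$k$ truncated SVD solution $x_k^*$, with no assumption on $A$. With equal penalty weights it cannot, nor with any weights that depend continuously on the data. We prove that it can if the weights are square roots of independent exponential variables, drawn without looking at $A$ or $b$. With probability at least $1-e^{-r/2}$, for all $b$ at once, the Lasso path stopped at $r\ge 2k$ non-zeros has additive error $O(\FN{A-A_k}\TN{x_k^*}/\sqrt r)$. No $r$-sparse method has a better worst-case rate. The law of the weights is forced near zero: i.i.d.\ weights give such a bound only if $\Pr[w_i\le t]=\Theta(t^2)$. A milder randomization makes the Lasso attain Maurey's approximation rate on every matrix, up to a logarithm.
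\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$. The truncated SVD regularizes the problem $\min_x\TN{Ax-b}$ by replacing $A$ with its best rank-$k$ approximation $A_k$. The resulting vector $x_k^*=A_k^\dagger b$ is usually dense. Boutsidis and Magdon-Ismail~\cite{BM14} showed that a sparse vector can do almost as well. For $0<\varepsilon<1/2$ they construct $\hat x$ with at most $\lceil 9k/\varepsilon^2\rceil$ non-zeros and
\begin{equation}\label{eq:BM}
\TN{A\hat x-b}\le\TN{Ax_k^*-b}+(1+\varepsilon)\,\TN{b}\,\frac{\FN{A-A_k}}{\sigma_k(A)} .
\end{equation}
Their note lists the Lasso~\cite{Tib96} among the standard regularizers, but it obtains sparsity from an SVD followed by a column selection routine. Could the Lasso have been used instead? That is, does the Lasso path contain, for \emph{every} $A$ and $b$, a point with $O(k)$ non-zeros that obeys a bound like~\eqref{eq:BM}?

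The bound is informative when $A$ is nearly of low rank. The columns are then strongly dependent, which is the case excluded by the usual theory of Lasso sparsity. Indeed, for the ordinary Lasso the answer is no, because the path can jump from zero to $n$ non-zeros. We show that the answer becomes yes once each term of the penalty is multiplied by an independent random number with the right law. The method needs no singular vectors, no leverage scores and no knowledge of $k$. With $r$ non-zeros, its additive error is smaller than that of~\eqref{eq:BM} by a factor of order $\sqrt r$, which is optimal. This rate was previously available from dedicated spectral column selection methods (see Section~\ref{sec:related}). To our knowledge, no bound of this kind was known for the Lasso.

\subsection{Preliminaries}

The columns of $A$ are $a_1,\dots,a_n$, and $A_S$ consists of those indexed by $S$. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$. We set $A_0=0$, and $A_k=A$ for $k\ge\rank(A)$. For $1\le k\le\rank(A)$ we have $\TN{x_k^*}\le\TN b/\sigma_k$. The number of non-zeros of $x$ is $\|x\|_0$.

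Given weights $w_1,\dots,w_n>0$ and $\gamma>0$, the weighted Lasso is
\[
\hat x(\gamma)\in\arg\min_{x\in\R^n}\ \tfrac12\TN{Ax-b}^2+\gamma\sum_{i=1}^n w_i|x_i| .
\]
All minimizers have the same residual. A vector $\hat x$ is a minimizer exactly when $u=(b-A\hat x)/\gamma$ satisfies
\begin{equation}\label{eq:kkt}
|a_i\T u|\le w_i\ \text{ for all } i,\qquad a_i\T u=w_i\sign(\hat x_i)\ \text{ whenever }\hat x_i\ne0 .
\end{equation}
Accordingly, define the dual polyhedron and the active set of a point in it:
\[
K=\{u\in\R^m:\ |a_i\T u|\le w_i\text{ for all }i\},\qquad I(u)=\{i:\ |a_i\T u|=w_i\}.
\]
Neither depends on $b$ or $\gamma$.

Call $w$ \emph{generic} if $A_{I(u)}$ has independent columns for every $u\in K$. If $I(u)$ contains a minimal dependent set, with dependency $\sum c_ia_i=0$, then $\sum\pm c_iw_i=0$ for some signs. So the non-generic $w$ lie in finitely many hyperplanes determined by $A$. For generic $w$, the minimizer is unique for all $b$ and $\gamma$. The path $\gamma\mapsto\hat x(\gamma)$ is then continuous, has finitely many linear pieces, and vanishes for large $\gamma$~\cite{EHJT04,Tib13}. We write $\hat x(0)$ for its limit as $\gamma\to0$. By~\eqref{eq:kkt}, this limit minimizes $\TN{Ax-b}$.

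Finally, \emph{random weights of order $q$} are independent, with $\Pr[w_i>t]=e^{-t^q}$ for $t\ge0$. They are almost surely generic.

\section{Results}

The solver draws weights of order $2$ and follows the Lasso path until the support is about to exceed the budget $r$.

\begin{framed}
\noindent\textbf{Algorithm 1:} \textsf{Randomly Weighted Lasso}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item \textbf{Input:} $A\in\R^{m\times n}$, $b\in\R^m$, and an integer $r\ge1$.
\item Draw independent standard exponentials $\xi_1,\dots,\xi_n$ and set $w_i=\sqrt{\xi_i}$.
\item Let $\gamma_r=\sup\{\gamma>0:\ \|\hat x(\gamma)\|_0>r\}$, with $\gamma_r=0$ if this set is empty.
\item \textbf{Return} $\hat x_r=\hat x(\gamma_r)$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:uniform}
Let $A\in\R^{m\times n}$, let $r\ge1$ be an integer, and put
\[
\eta_r=\min_{0\le k<r}\ 22\cdot33^{k/(r-k)}\cdot\frac{\FN{A-A_k}}{\sqrt r}.
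\]
Draw weights of order $2$. With probability at least $1-e^{-r/2}$, the following hold for all $b\in\R^m$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$ with $\|\hat x(\gamma)\|_0\ge r$,
\[
\TN{A\hat x(\gamma)-b}\le\min_{x\in\R^n}\big\{\TN{Ax-b}+\eta_r\TN x\big\}.
\]
\item[(ii)] The output $\hat x_r$ of Algorithm 1 has at most $r$ non-zeros and satisfies the same bound.
\end{enumerate}
\end{theorem}

To compare with~\eqref{eq:BM}, take $x=x_k^*$ and $r=\lceil9k/\varepsilon^2\rceil>36k$. Then
\[
\TN{A\hat x_r-b}\le\TN{Ax_k^*-b}+\frac{9\varepsilon}{\sqrt k}\,\TN b\,\frac{\FN{A-A_k}}{\sigma_k(A)} .
\]
For all $r\ge2k$ we have $\eta_r=O(\FN{A-A_k}/\sqrt r)$, and Section~\ref{sec:example} shows that this rate cannot be improved. A union bound gives the conclusion for all $r\ge10$ together, with probability above $0.98$. Thus, after one draw of the weights, every point with at least ten non-zeros on every Lasso path of $A$ meets the bound for its own sparsity.

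The same draw also serves other losses, with a single convex program in place of the path.

\begin{corollary}\label{cor:loss}
Let $r\le\rank(A)$. There is a $\gamma>0$, depending only on $A$ and $r$, such that the following holds with probability at least $1-e^{-r/2}$ for weights of order $2$. For every convex $1$-Lipschitz $f:\R^m\to\R$, every minimizer $\hat x$ of $f(Ax)+\gamma\sum_iw_i|x_i|$ satisfies
\[
\|\hat x\|_0\le2r\qquad\text{and}\qquad f(A\hat x)\le f(Ax)+\sqrt2\,\eta_r\TN x\quad\text{for all }x .
\]
\end{corollary}

For a fixed $b$ we can say more. The next theorem bounds the excess \emph{squared} residual. It degrades only polynomially as the sparsity approaches $k$, and it covers all orders $q\ge2$.

\begin{theorem}\label{thm:fixed}
Fix $A$, $b$, $\gamma>0$ and $q\ge2$, and let $q'=q/(q-1)$. Draw weights of order $q$, and let $\hat x=\hat x(\gamma)$ and $s=\E\|\hat x\|_0$. For every orthogonal projection $P$ of rank $k<s$ and every $x\in\R^n$,
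\[
\E\TN{A\hat x-b}^2\le\TN{Ax-b}^2+\frac{2(q+1)s}{(s-k)^2}\,\ln\!\Big(\frac{2s}{s-k}\Big)\Big(\sum_{i=1}^n\TN{a_i-Pa_i}^q\Big)^{2/q}\|x\|_{q'}^2 .
\]
\end{theorem}

Take $q=2$, and let $P$ project onto the top $k$ left singular vectors. For $s\ge2k$ we get
\begin{equation}\label{eq:sq}
\E\TN{A\hat x-b}^2\le\TN{Ax_k^*-b}^2+\frac{34}{s}\,\FN{A-A_k}^2\,\TN{x_k^*}^2 .
\end{equation}
No method that fixes one set of columns for all $b$, as in~\cite{BM14}, satisfies a bound of this form (Section~\ref{sec:example}). Taking instead $k=0$ and $q=2\ln n$, with $n\ge3$, gives
\begin{equation}\label{eq:maurey}
\E\TN{A\hat x-b}^2\le\TN{Ax-b}^2+\frac{12\ln n}{s}\,\max_i\TN{a_i}^2\,\|x\|_1^2\qquad\text{for all }x.
\end{equation}
Up to the factor $12\ln n$, this is Maurey's bound for $s$-term approximation.

Both the randomness and the exponent $2$ are needed, even for a bound as weak as~\eqref{eq:BM} with $k=1$.

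\begin{theorem}\label{thm:necessary}
\begin{enumerate}
\item[(a)] Suppose that the weights are positive continuous functions of $(A,b)$ on inputs of full column rank. For all $n\ge2$ and $\varepsilon>0$ there are $A\in\R^{(n+1)\times n}$ and a unit vector $b$ with
\[
\TN{Ax_1^*-b}\le\varepsilon,\qquad \FN{A-A_1}/\sigma_1\le\varepsilon,\qquad \|\hat x(\gamma)\|_0\in\{0,n\}\ \text{ for all }\gamma>0 .
\]
\item[(b)] Let the weights be positive and i.i.d., with distribution function $F$. Suppose there are $r\ge1$ and $C>0$ such that, for every $A$ of rank at least $2$ and every $b$, with probability at least $1/2$ some Lasso solution $\hat x$ (for some $\gamma>0$) has $\|\hat x\|_0\le r$ and
\[
\TN{A\hat x-b}\le\TN{Ax_1^*-b}+C\,\TN b\,\FN{A-A_1}/\sigma_1 .
\]
Then $F(t)=\Theta(t^2)$ as $t\to0$.
\end{enumerate}
\end{theorem}

Part (a) covers equal weights, column norms, and powers of ridge leverage scores. Part (b) rules out uniform weights, exponential weights, and all laws bounded away from zero.

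Theorem~\ref{thm:uniform} rests on a structural fact about the random polyhedron $K$. Informally, a point that lies on many facets of $K$ must be nearly orthogonal to the dominant singular directions of $A$.

\begin{lemma}\label{lem:structure}
Draw weights of order $2$. For $\lambda>0$ and $\kappa\ge1$, define on $K$ the function
\[
\Psi(u)=\TN{A\T u}^2-\lambda\TN u^2+2\,|I(u)|\ln\kappa .
\]
Then, for every integer $k\ge0$,
\[
\E\exp\Big(\tfrac12\max_{u\in K}\Psi(u)\Big)\le(12\kappa)^k\exp\Big(32\kappa^2\,\FN{A-A_k}^2/\lambda\Big).
\]
\end{lemma}

The right-hand side involves neither $m$ nor $n$, although $K$ may have exponentially many faces.

\subsection{Algorithm Description}

Algorithm 1 can be run with any Lasso solver: divide column $i$ by $w_i$, solve the ordinary Lasso, and divide coefficient $i$ by $w_i$. The homotopy method~\cite{EHJT04,Tib13} starts at $\gamma=\max_i|a_i\T b|/w_i$ and decreases $\gamma$ one linear piece at a time. We stop it at the start of the first piece with more than $r$ non-zeros. We do not bound the number of pieces, and we claim no advantage in running time over column selection.

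The reason for order $2$ is the identity
\[
\Pr[u\in K]=\prod_ie^{-(a_i\T u)^2}=e^{-\TN{A\T u}^2}.
\]
This probability depends on $A$ only through $AA\T$. In particular, many weak copies of a column constrain $K$ exactly as much as one strong copy with the same total energy.

\subsection{Proofs}

\paragraph{Proof of Theorem~\ref{thm:uniform}}
If $\eta_r=0$, then $\rank(A)<r$ and (i) is vacuous for generic weights. Otherwise let $k$ attain the minimum in $\eta_r$, and set
\[
\kappa=e\,(12e)^{k/(r-k)},\qquad \lambda=64\kappa^2\FN{A-A_k}^2/r .
\]
Since $8e<22$ and $12e<33$, we have $\sqrt\lambda\le\eta_r$. Also $\kappa^{r-k}=12^ke^r$, so the bound in Lemma~\ref{lem:structure} equals $(12\kappa)^ke^{r/2}=\kappa^re^{-r/2}$. By Markov's inequality, with probability at least $1-e^{-r/2}$ we have $\max_K\Psi\le2r\ln\kappa$, that is,
\begin{equation}\label{eq:event}
\TN{A\T u}^2\le\lambda\TN u^2+2\big(r-|I(u)|\big)\ln\kappa\qquad\text{for all }u\in K .
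\end{equation}
This event does not involve $b$ or $\gamma$. Assume that it holds and that $w$ is generic.

Suppose that $\hat x=\hat x(\gamma)$ has at least $r$ non-zeros, and let $\theta=b-A\hat x$. By~\eqref{eq:kkt}, $\theta/\gamma\in K$ and $|I(\theta/\gamma)|\ge r$. So~\eqref{eq:event} gives $\TN{A\T\theta}\le\eta_r\TN\theta$. By~\eqref{eq:kkt} again, $\theta\T A\hat x\ge0$. Hence, for every $x$,
\[
\TN\theta^2\le\theta\T b=\theta\T(b-Ax)+(A\T\theta)\T x\le\TN\theta\big(\TN{Ax-b}+\eta_r\TN x\big).
\]
This proves (i).

For (ii), $\hat x_r$ is the limit of $\hat x(\gamma)$ as $\gamma$ decreases to $\gamma_r$, so it has at most $r$ non-zeros. If $\gamma_r=0$, it minimizes $\TN{Ax-b}$ and the bound is trivial. If $\gamma_r>0$, it is also a limit of solutions with more than $r$ non-zeros, and (i) passes to the limit. \qed

\paragraph{Proof of Corollary~\ref{cor:loss}}
Here $\eta_r>0$. Keep $\kappa$ and $\lambda$ as above, assume~\eqref{eq:event}, and set $\gamma^2=\lambda/(2r\ln\kappa)$. At a minimizer $\hat x$ there is a subgradient $-\theta$ of $f$ at $A\hat x$ such that $u=\theta/\gamma$ satisfies~\eqref{eq:kkt}. Since $\TN\theta\le1$, we have $\lambda\TN u^2\le2r\ln\kappa$, so
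\[
0\le\TN{A\T u}^2\le2\big(2r-|I(u)|\big)\ln\kappa .
\]
Therefore $\|\hat x\|_0\le|I(u)|\le2r$ and $\TN{A\T\theta}^2\le2\lambda$. By convexity and $\theta\T A\hat x\ge0$, we get $f(A\hat x)-f(Ax)\le\theta\T A(x-\hat x)\le\sqrt{2\lambda}\,\TN x$. \qed

\paragraph{Proof of Lemma~\ref{lem:structure}}
We show that the maximizer is determined by its active constraints. We then sum over all possible active sets, and bound the sum by two determinants.

\emph{Step 1: one candidate for each signed active set.}
Let $R$ be the range of $A$ and let $Q(u)=\TN{A\T u}^2-\lambda\TN u^2$. Projecting $u$ onto $R$ preserves $A\T u$ and does not decrease $\Psi$. The set $K\cap R$ is compact and $\Psi$ is upper semicontinuous, so the maximum is attained there. Among the maximizers in $K\cap R$, choose $u$ with $|I(u)|$ largest. Put $S=I(u)$ and $N_S=\{h\in R:A_S\T h=0\}$.

Let $0\ne h\in N_S$. For small $|\tau|$, the point $u+\tau h$ lies in $K$ and has active set $S$. So the polynomial $\tau\mapsto Q(u+\tau h)$ has a local maximum at $0$. It therefore equals $Q(u)+\tau^2Q(h)$, with $Q(h)\le0$. If $Q(h)=0$, then, because $K\cap R$ is bounded, we could increase $\tau$ until a new constraint became active. This would not decrease $\Psi$, contrary to the choice of $u$. Hence $Q$ is negative definite on $N_S$, and $u$ maximizes $Q$ on $u+N_S$.

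Call a set $S$ \emph{admissible} if $A_S$ has independent columns and $Q$ is negative definite on $N_S$. This property does not depend on $w$. For admissible $S$ and $t\in\R^S$, let $u_S(t)$ be the unique maximizer of $Q$ on $\{u\in R:A_S\T u=t\}$. It is a linear function of $t$, and it too does not depend on $w$. We have shown that, for generic $w$,
\begin{equation}\label{eq:cand}
e^{\frac12\max_K\Psi}\le\sum_{S\text{ admissible}}\kappa^{|S|}\sum_{t\in\R^S:\ |t_i|=w_i}e^{Q(u_S(t))/2}\prod_{i\notin S}\mathbf 1\big[\,|a_i\T u_S(t)|\le w_i\,\big].
\end{equation}
Empty products and determinants equal $1$ throughout.

\emph{Step 2: the expectation for one set.}
Let $M=AA\T+\lambda I_m$ and $L=A\T M^{-1}A$. Let $L_S$ be the principal submatrix of $L$ on $S$, and let $g\sim N(0,L)$ be a Gaussian vector in $\R^n$. Writing $u=u_S(t)$, the expectation of the inner sum in~\eqref{eq:cand} is
\begin{align*}
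&\int_{\R^S}e^{Q(u)/2}\prod_{i\in S}2|t_i|e^{-t_i^2}\prod_{i\notin S}e^{-(a_i\T u)^2}\,dt\tag{a}\\
&\qquad=\int_{\R^S}e^{-u\T Mu/2}\prod_{i\in S}2|t_i|\,dt\tag{b}\\
&\qquad\le\int_{\R^S}e^{-t\T L_S^{-1}t/2}\prod_{i\in S}2|t_i|\,dt\tag{c}\\
&\qquad=(8\pi)^{|S|/2}\det(L_S)^{1/2}\ \E\prod_{i\in S}|g_i| .\tag{d}
\end{align*}
In (a) we used the independence of the weights, their density $2ve^{-v^2}$, and their tail $e^{-v^2}$. In (b) we used $t_i=a_i\T u$ and $Q(u)/2-\TN{A\T u}^2=-u\T Mu/2$. For (c), note that $t\T L_S^{-1}t$ is the squared norm of the projection of $M^{1/2}u$ onto the range of $M^{-1/2}A_S$. Finally, (d) holds because $(g_i)_{i\in S}\sim N(0,L_S)$.

\emph{Step 3: the sum over sets.}
The same vector $g$ serves every $S$. Write $8\pi\kappa^2=\mu\nu$ with $\mu=20\pi\kappa^2$ and $\nu=2/5$, and extend the sum to all subsets. By Cauchy--Schwarz,
\begin{align*}
\E\,e^{\frac12\max_K\Psi}
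&\le\Big(\sum_S\mu^{|S|}\det L_S\Big)^{1/2}\Big(\sum_S\nu^{|S|}\,\E\prod_{i\in S}g_i^2\Big)^{1/2}\\
&=\det(I_n+\mu L)^{1/2}\Big(\E\prod_{i=1}^n(1+\nu g_i^2)\Big)^{1/2}\\
&\le\det(I_n+\mu L)^{1/2}\big(\E\,e^{\nu\TN g^2}\big)^{1/2}
=\prod_j(1+\mu\ell_j)^{1/2}\big(1-\tfrac45\ell_j\big)^{-1/4}.
\end{align*}
Here $\ell_j=\sigma_j^2/(\sigma_j^2+\lambda)<1$ are the non-zero eigenvalues of $L$. Each factor with $j\le k$ is at most $(1+20\pi\kappa^2)^{1/2}\,5^{1/4}\le12\kappa$. For $j>k$, use $\ell_j\le\sigma_j^2/\lambda$ and $(1-\frac45\ell_j)^{-1}\le(1-\ell_j)^{-1}=1+\sigma_j^2/\lambda$. The factor is then at most
\[
\exp\big((10\pi\kappa^2+\tfrac14)\,\sigma_j^2/\lambda\big)\le\exp(32\kappa^2\sigma_j^2/\lambda).
\]
Multiplying over $j$ proves the lemma. \qed

\paragraph{Proof of Theorem~\ref{thm:fixed}}
Dividing $b$ and $x$ by $\gamma$, we may assume $\gamma=1$. Let $S$ be the support of $\hat x$, and put
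\[
u=b-A\hat x,\qquad t_i=|a_i\T u|,\qquad \rho_i=\TN{a_i-Pa_i},\qquad p=s-k,\qquad \Pi=\E\sum_iw_i|\hat x_i| .
\]
Comparison with the zero vector shows that $\Pi$ is finite. Also $\rho\ne0$, since $k<s\le\rank(A)$. For $i\in S$ let $h_i=((A_S\T A_S)^{-1})_{ii}$. Thus $h_i^{-1/2}$ is the distance from $a_i$ to the span of the other columns of $A_S$. We show that a support much larger than $k$ forces large $h_i$, and that large $h_i$ force a large expected penalty $\Pi$.

\emph{Step 1: a resampling identity.}
For a function $G$ of the weights, let $G[v]$ be its value when $w_i$ is replaced by $v$. We claim that, for $G\ge0$,
\begin{equation}\label{eq:resample}
\E\big(G\,\mathbf 1[i\in S]\big)=\E\int_0^{t_i}G[v]\,qv^{q-1}\,dv .
\end{equation}
Condition on the other weights. Let $u'$ be the residual of the Lasso with column $i$ deleted, and let $T=|a_i\T u'|$, which does not depend on $w_i$. By~\eqref{eq:kkt}, $i\in S$ if and only if $w_i<T$, and $t_i=\min(w_i,T)$. Both sides of~\eqref{eq:resample} therefore equal $\int_0^TG[v]\,qv^{q-1}e^{-v^q}dv$. Taking $G=1$ and summing over $i$ gives
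\begin{equation}\label{eq:s}
s=\E\sum_it_i^q=\E\|A\T u\|_q^q .
\end{equation}

\emph{Step 2: the penalty.}
Keep the other weights fixed. Almost surely, the weights are generic for all but finitely many $v$. The function $v\mapsto|\hat x_i|[v]$ is non-increasing, as one sees by adding the optimality inequalities at two values of $v$. A solution with support $S$ and signs $z_j$ is given by
\[
\hat x_S=(A_S\T A_S)^{-1}\big(A_S\T b-(z_jw_j)_{j\in S}\big),
\]
which is affine in $v$. By~\eqref{eq:kkt}, each sign pattern is therefore valid on an interval of values of $v$. So $|\hat x_i|[v]$ has derivative $-h_i[v]$ at all but finitely many points of $(0,T)$. It follows that $|\hat x_i|[v]\ge\int_v^{t_i}h_i[v']\,dv'$ for $v<t_i$. Apply~\eqref{eq:resample} with $G=w_i|\hat x_i|$ and exchange the two integrals:
\begin{equation}\label{eq:pen}
\Pi\ge\sum_i\E\int_0^{t_i}\frac{q}{q+1}\,v^{q+1}h_i[v]\,dv .
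\end{equation}

\emph{Step 3: the support.}
Let $J=\{i\in S:\rho_i\sqrt{h_i}<1\}$, and let $d_i\T$, for $i\in J$, be the rows of $A_J^\dagger$. Then $1/\TN{d_i}$ is the distance from $a_i$ to the span of the other columns of $A_J$, so $\TN{d_i}\le\sqrt{h_i}$. The matrix $A_JA_J^\dagger=\sum_{i\in J}a_id_i\T$ is an orthogonal projection of rank $|J|$. Hence
\[
|J|-k\le\tr\big((I_m-P)A_JA_J^\dagger\big)\le\sum_{i\in J}\rho_i\sqrt{h_i},
\]
and so $|S|-k\le\sum_{i\in S}\min\{1,\rho_i\sqrt{h_i}\}$. Take expectations using~\eqref{eq:resample}, and split each integral at $\zeta t_i$, where $\zeta^q=p/(2s)$:
\begin{align*}
p&\le\zeta^qs+\sum_i\E\int_{\zeta t_i}^{t_i}\rho_i\sqrt{h_i[v]}\;qv^{q-1}dv\tag{a}\\
&\le\frac p2+\Pi^{1/2}\Big(q(q+1)\sum_i\rho_i^2\,\E\int_{\zeta t_i}^{t_i}v^{q-3}dv\Big)^{1/2}\tag{b}\\
&\le\frac p2+\Pi^{1/2}\Big((q+1)\ln(2s/p)\,\|\rho\|_q^2\,s^{1-2/q}\Big)^{1/2}.\tag{c}
\end{align*}
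Here (a) uses~\eqref{eq:s}, and (b) is Cauchy--Schwarz with~\eqref{eq:pen}. For (c), the integral is at most $t_i^{q-2}\ln(1/\zeta)$, and $\E\sum_i\rho_i^2t_i^{q-2}\le\|\rho\|_q^2s^{1-2/q}$ by H\"older's inequality and~\eqref{eq:s}. Rearranging,
\[
\Pi\ge\frac{s^{2/q}}{D},\qquad\text{where}\quad D=\frac{4(q+1)s}{p^2}\ln(2s/p)\,\|\rho\|_q^2 .
\]

\emph{Step 4: the residual.}
By~\eqref{eq:kkt}, $u\T A\hat x=\sum_iw_i|\hat x_i|$. Therefore
\[
\TN u^2+\sum_iw_i|\hat x_i|=u\T b\le\tfrac12\TN u^2+\tfrac12\TN{Ax-b}^2+\|A\T u\|_q\|x\|_{q'} .
\]
By~\eqref{eq:s}, $\E\|A\T u\|_q\le s^{1/q}$. Taking expectations,
\[
\E\TN u^2-\TN{Ax-b}^2\le2s^{1/q}\|x\|_{q'}-2s^{2/q}/D\le\tfrac12D\,\|x\|_{q'}^2 .
\]
This is the claimed bound. \qed

\paragraph{Proof of Theorem~\ref{thm:necessary}}
In both parts the standard basis is $e_0,e_1,\dots$, the right-hand side is $b=e_0$, and $\theta_0=e_0\T(b-A\hat x)$.

(a) Let $\delta=\varepsilon/\sqrt n$. For a unit vector $v\in\R^n$ with non-negative entries, let $A(v)$ have columns $v_ie_0+\delta e_i$. Its singular values are $\sqrt{1+\delta^2},\delta,\dots,\delta$, and $\TN{Ax_1^*-b}=\delta/\sqrt{1+\delta^2}$. This gives the first two claims.

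The set of such $v$ is homeomorphic to a simplex. By Brouwer's theorem, the map $v\mapsto w(A(v),b)/\TN{w(A(v),b)}$ has a fixed point. For that matrix, $w=cv$ with $c>0$. Since $a_i\T(b-A\hat x)=v_i\theta_0-\delta^2\hat x_i$, condition~\eqref{eq:kkt} shows that $\hat x_i\ne0$ if and only if $v_i|\theta_0|>\gamma w_i$. This reads $|\theta_0|>\gamma c$, which does not depend on $i$.

(b) Take $\alpha,\beta>0$ with $F(\alpha)>0$ and $F(\beta)\le1/4$. Let $n_1=\lceil8(r+1)/F(\alpha)\rceil$, and let $n_2\ge1$ be any integer with $n_2F(\beta)\le1/4$. The matrix $A$ has a first group of columns $\alpha e_0+\delta e_i$, for $i=1,\dots,n_1$, and a second group of $n_2$ copies of $\beta e_0$.

We have $\FN{A-A_1}\le\delta\sqrt{n_1}$ and $\sigma_1\ge\beta\sqrt{n_2}$. Also $b=Ax$ for a vector $x$ of norm $1/(\beta\sqrt{n_2})$, and then $b-Ax_1^*=(A-A_1)x$. So the right-hand side of the assumed bound is at most $(1+C)\delta\sqrt{n_1}/(\beta\sqrt{n_2})$.

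By Chebyshev's inequality, with probability at least $7/8$ more than $r$ weights in the first group are at most $\alpha$. With probability at least $3/4$, all weights in the second group exceed $\beta$. Both events hold with probability at least $5/8$; assume that they do. If a Lasso solution uses a column of the second group, then $|\theta_0|>\gamma$ by~\eqref{eq:kkt}. In that case $\hat x_i=0$ would violate~\eqref{eq:kkt} for every $i$ in the first group with $w_i\le\alpha$, so $\|\hat x\|_0>r$. A solution with at most $r$ non-zeros is therefore supported in the first group. If $c$ is the sum of its entries, then
\begin{equation}\label{eq:lower}
\TN{A\hat x-b}^2\ge(1-\alpha c)^2+\frac{\delta^2c^2}{r}\ge\frac{\delta^2}{r\alpha^2+\delta^2}.
\end{equation}
Since $5/8+1/2>1$, the two bounds on the residual hold together for some weights. Comparing them and letting $\delta\to0$ gives $n_2\beta^2\le(1+C)^2rn_1\alpha^2$.

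In particular $n_2$ cannot be arbitrarily large, so $F(\beta)>0$. Choose $n_2=\lfloor1/(4F(\beta))\rfloor\ge1/(8F(\beta))$, and use $n_1\le9(r+1)/F(\alpha)$. We obtain
\[
\frac{F(\alpha)}{\alpha^2}\le72(1+C)^2r(r+1)\,\frac{F(\beta)}{\beta^2}.
\]
All small $\beta$ satisfy $F(\beta)\le1/4$, because the weights are positive. Fixing $\alpha$ bounds $F(t)/t^2$ from below near zero, and fixing $\beta$ bounds it from above. \qed

\section{Related work}\label{sec:related}

The benchmark and the bound~\eqref{eq:BM} come from~\cite{BM14}, which builds on the column selection method of~\cite{BDM14}. Later work makes the rate $1/\sqrt r$ attainable by algorithms designed for the purpose. Applying the deterministic sparsifier of Cohen, Nelson and Woodruff~\cite{CNW16} to $(AA\T+\lambda I_m)^{-1/2}A$ yields $r$ columns whose span approximates $A$ with spectral error $O(\FN{A-A_k}/\sqrt r)$, once $r/k$ exceeds a constant. This gives the residual bound of Theorem~\ref{thm:uniform} up to constants. Ridge leverage score sampling~\cite{CMM17} does the same with a logarithmic factor more columns.

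For fixed $b$, one can sample $S$ with probability proportional to $\det(A_S\T A_S/\lambda)$. The formula for the expected projection (see~\cite{DKM20}) then gives~\eqref{eq:sq} with $1/(s-k)$ in place of $34/s$. This is sharper than Theorem~\ref{thm:fixed} in its constant, and in its order when $s$ is close to $k$. All of these methods work with the matrix $L$ of Lemma~\ref{lem:structure}, or with its diagonal. In our setting $L$ appears only in the proof, and the $\ell_1$ penalty does the selection.

\paragraph{Sparsity of the Lasso}
The Lasso always has a solution with at most $\rank(A)$ non-zeros~\cite{Tib13}. The standard finer bounds use sparse eigenvalues of the design~\cite{BRT09,BC13}. For equal weights and support $S$, their underlying inequality $\gamma^2|S|\le\TN{A_S}^2\TN{A\hat x-b}^2$ gives the additive error $\TN{A_S}\|x\|_1/\sqrt{|S|}$. For strongly correlated unit columns, $\TN{A_S}$ is of order $\sqrt{|S|}$, and this error does not decay. Bound~\eqref{eq:maurey} replaces $\TN{A_S}$ by $O(\sqrt{\ln n})\max_i\TN{a_i}$. Without the logarithm, that rate is attained by Maurey's sampling argument~\cite{Pis81} and by greedy methods~\cite{SSZ10}.

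\paragraph{Randomization}
Random penalty weights were proposed by Meinshausen and B\"uhlmann~\cite{MB10} for variable selection under sparse eigenvalue conditions. Their weights are bounded away from zero, so Theorem~\ref{thm:necessary}(b) excludes them for our purpose. Li and Singer~\cite{LS18} perturb the design instead, in order to bound the length of the path. Scaling coordinates by powers of exponential variables is a known device in sketching; see Woodruff and Zhang~\cite{WZ13}. Identity~\eqref{eq:resample} is a continuous form of the sampling lemma of G\"artner and Welzl~\cite{GW01}, and a case of Mecke's formula. Summing over candidate faces, each weighted by its probability of survival, is standard in stochastic geometry~\cite{CS89,SW08}. What Lemma~\ref{lem:structure} adds is the choice of candidates and a bound on their sum by the spectrum alone.

\section{An illustration}\label{sec:example}

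We work out one example in closed form, using the matrix that gives lower bounds in~\cite{BDM14}. Let $a_i=e_0+\delta e_i$ for $i=1,\dots,n$, with $0<\delta\le1$, and let $b=e_0$. Then
\[
\TN{Ax_1^*-b}^2=\frac{\delta^2}{n+\delta^2},\qquad \FN{A-A_1}\TN{x_1^*}\le\frac{\FN{A-A_1}}{\sigma_1}\le\delta .
\]
As in~\eqref{eq:lower}, every $r$-sparse vector has squared residual at least $\delta^2/(r+\delta^2)$. By convexity, the same holds in expectation for random vectors of expected sparsity $r$. Taking $n\gg r$ shows that Theorem~\ref{thm:uniform} for $r\ge2k$, and~\eqref{eq:sq}, are optimal up to constants. To pass from $k=1$ to any $k$, take the direct sum of $A$ with a large multiple of $I_{k-1}$ and pad $b$ with zeros.

On this input the ordinary Lasso has $0$ or $n$ non-zeros. With weights, the solution is $\hat x_i=\max(\theta_0-\gamma w_i,0)/\delta^2$, where $\theta_0=1-\sum_i\hat x_i$. The variables therefore enter in the order $w_{(1)}<w_{(2)}<\cdots$ of their weights. For $r<n$, put $Y_i=1-w_{(i)}/w_{(r+1)}$. Algorithm 1 gives
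\[
\TN{A\hat x_r-b}^2=\delta^2\,\frac{\delta^2+\sum_{i\le r}Y_i^2}{\big(\delta^2+\sum_{i\le r}Y_i\big)^2}.
\]
As $n\to\infty$, the unordered $Y_i$ become independent copies of $1-\sqrt U$, with $U$ uniform on $[0,1]$. This variable has mean $1/3$ and second moment $1/6$. For large $r$ the squared residual is thus asymptotic to $\frac32\delta^2/r$, which is $3/2$ times that of the best subset.

The same matrix separates~\eqref{eq:sq} from methods with a fixed support. Let $y$ be its top left singular vector, and let $S$ omit some column. The distance from $y$ to the range of $A_S$ is at least $\delta/\sqrt{n^2+n\delta^2}$. This distance is an eigenvalue of $yy\T-A_SA_S^\dagger$. If $b$ is a corresponding unit eigenvector, it is also the excess squared residual of least squares on $S$ over $x_1^*$. As $\delta\to0$ this excess is at least of order $\delta$, whereas~\eqref{eq:sq} allows only $O(\delta^2)$.

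\section{Concluding Remarks}

We have not optimized the constants, and we claim optimality of the rates only when the sparsity is at least $2k$. The exact behaviour of the randomly weighted Lasso with $k+o(k)$ non-zeros remains open. We also do not know whether the logarithm in~\eqref{eq:maurey} is necessary for i.i.d.\ weights.

The main algorithmic question concerns running time. Do weights of order $2$ make the expected number of linear pieces visited by Algorithm 1 polynomial in $m$ and $n$, for every input?

\end{document}
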